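# COMBINING FORECASTING PROCEDURES WITHOUT BOUNDEDNESS: SHARP RISK BOUNDS AND THE PRICE OF ADAPTATION

Claude

*Autonomous unpublished manuscript*

The basic risk bound of Yang (2004) for combining forecasts requires normal errors, known variances, and a uniform bound on the standardized errors of all candidates. It multiplies the best candidate's risk by a factor larger than two. We construct a combined forecast for which the factor is one. It has no tuning constants and uses no model for the errors. Neither the forecasts nor the conditional variances need be uniformly bounded.

The additive penalty depends on the conditional mean square errors of a single benchmark forecast. For $M$ candidates, it is minimax optimal up to a universal constant for every choice of the marginal distributions of these quantities. When they share a light-tailed distribution, bounded or not, we find the minimax penalty with its exact asymptotic constant, and the same forecast attains it. For Yang's original model we determine exactly which penalties are attainable.

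## 1. INTRODUCTION

A forecaster with several procedures at hand would like to do nearly as well as the best of them without knowing which one it is. Yang (2004) calls this combining for adaptation and shows that his algorithm AFTER achieves it up to a constant factor and an additive penalty.

That result leaves two gaps. First, a constant factor matters when all candidates are misspecified, because the combined forecast may then stay worse than the best one forever. Second, the boundedness conditions exclude ordinary ARIMA and GARCH models. Yang points this out and suggests that the main condition can be relaxed. In this paper we remove the factor and the conditions, and we determine the penalty that must remain.

### 1.1. Setup of the Problem

At time $i$, outside information $X_i$ arrives and then $Y_i$ is observed. Let $E_i$ denote conditional expectation given $X_i$ and $(X_l,Y_l)_{l<i}$. A quantity determined by these variables is called predictable. Let $m_i$ and $v_i$ be the conditional mean and variance of $Y_i$. A procedure $\delta$ with predictable forecasts $\hat y_i$ has risk

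$$R(\delta;n)=\frac1n\sum_{i=1}^nE(m_i-\hat y_i)^2 .$$

We are given finitely or countably many candidates $\delta_j$, with forecasts $\hat y_{j,i}$ and positive prior weights $\pi_j$ summing to one. A combined procedure sees past observations and past and current forecasts, but not the outside information. For a candidate of finite risk, put

$$L_j=\log(1/\pi_j),\qquad \mathrm{Reg}_n(\delta,j)=n\{R(\delta;n)-R(\delta_j;n)\}.$$

The letter $C$ denotes universal constants, which may differ between appearances.

### 1.2. Some Earlier Risk Bounds

Yang's main assumption is the following.

**Condition 0.** There is $\tau>0$ such that $(\hat y_{j,i}-m_i)^2\le\tau v_i$ almost surely for all $i$ and $j$.

For normal errors with known $v_i$, his Theorem 1 states that the AFTER forecasts satisfy

$$\sum_{i=1}^nE\frac{(m_i-\hat y_i)^2}{v_i}\le\inf_j\left\{\Big(2+\frac{9\tau}2\Big)\sum_{i=1}^nE\frac{(m_i-\hat y_{j,i})^2}{v_i}+(4+9\tau)L_j\right\}.\tag{1}$$

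His Theorem 5 has leading factor one. It requires bounded $|\hat y_{j,i}-m_i|$, exponential moments, and a tuning constant that depends on both. Cheng, Wang, and Yang (2015) extend AFTER to certain parametric heavy-tailed errors.

When $|Y_i|\le B$ with $B$ known, the regret to $M$ candidates can be held to $2B^2\log M$ (Vovk, 1990; Haussler, Kivinen, and Warmuth, 1998). For independent regression data with normal errors of unit variance, Juditsky, Rigollet, and Tsybakov (2008) obtain the penalty $2(1+\tau)\log M$ when $\tau$ is known. They and Audibert (2009) also give slower rates for bounded candidates under unconditional moment conditions.

Methods that adapt to an unknown range pay for the largest squared observation (Gerchinovitz, 2013; Mayo, Hadiji, and van Erven, 2022). Its expectation can be of order $n$ even when $E_iY_i^2=1$. Wintenberger (2024) treats unbounded series under sub-Gaussian conditions.

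The closest result we know is Theorem 2.5 of Moulin, Esposito, and van der Hoeven (2025). If all forecasts are bounded by $B$ and $E_iY_i^2\le c$, their adaptive algorithm has regret $O\{(B^2+c)\log(Mn)\}$. Shibukawa and Ito (2026) allow fewer moments for linear losses, where the worst-case regret is a power of $n$.

Our main result, Theorem 2, needs no bound on the forecasts or on the conditional moments. In the special case $E_iY_i^2\le c$, with $c$ unknown, it gives regret $(2+o(1))c\log M$ as $M\to\infty$, uniformly in $n$. Theorem 4 shows that its penalty remains optimal when no such $c$ exists.

Section 2 presents the methods and their risk bounds. Section 3 gives the matching lower bounds, and Section 4 concludes. All proofs are in the Appendix.

## 2. PROPOSED METHODS FOR COMBINING WITHOUT BOUNDEDNESS

### 2.1. A Benchmark and a Weighting Scheme

The following condition is in force throughout.

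**Condition A.** For each $i$, almost surely, $v_i<\infty$ and $\sup_j|\hat y_{j,i}|<\infty$.

The second requirement is automatic for a finite list, and it follows from Condition 0.

Choose a predictable benchmark forecast $b_i$ that is available for combining. It may be zero, the last observation, one of the candidates, or their median. Define

$$y_i=Y_i-b_i,\qquad f_{j,i}=\hat y_{j,i}-b_i,\qquad V_i=E_iy_i^2=v_i+(m_i-b_i)^2 .$$

The $V_i$ are random and unobserved. Our penalties depend on the data generating process only through

$$T_n(c)=\sum_{i=1}^nE(V_i-c)_+,\qquad c>0 .$$

For $c>0$, let

$$H_c(g)=\min_{u\ge c}\Big\{\frac{g^2}u+9(u-c)\Big\}=9\int_c^\infty\min\Big\{\frac{g^2}{9u^2},1\Big\}du.\tag{2}$$

This is a Huber function, equal to $g^2/c$ for $|g|\le3c$ and to $6|g|-9c$ otherwise. It is concave in $g^2$, nonincreasing in $c$, and at most $H_0(g):=6|g|$. Put

$$\psi_c(g)=c\log\Big\{1+\frac gc+\frac{H_c(g)}{3c}\Big\}.$$

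Each candidate has a score $S_{j,i}$, initially zero. It also has a predictable temperature $c_{j,i}>0$, nondecreasing in $i$, and a predictable handicap $G_{j,i}\ge0$. These two are specified in the following subsections. The combined forecast is $b_i+p_i$. With

$$d_{j,i}=f_{j,i}-p_i,\qquad a_{j,i}=d_{j,i}p_i+d_{j,i}^2/3,$$

the weights are

$$W_{j,i}=\pi_j\exp\Big\{\frac{S_{j,i-1}-G_{j,i}-a_{j,i}-\lambda_i}{c_{j,i}}\Big\},\tag{3}$$

where the two numbers $\lambda_i$ and $p_i$ solve

$$\sum_jW_{j,i}=1,\qquad\sum_jW_{j,i}f_{j,i}=p_i .\tag{4}$$

Lemma 1 in the Appendix shows that the solution exists and is unique. After $Y_i$ is seen, set

$$S_{j,i}=S_{j,i-1}-a_{j,i}+\psi_{c_{j,i}}(d_{j,i}y_i).\tag{5}$$

We write $\sigma_i^2=\sum_jW_{j,i}d_{j,i}^2$ for the dispersion of the forecasts.

Several ingredients here are borrowed. Logarithmic influence functions are due to Catoni (2012), and the coefficient $1/3$ comes from an inequality of Delyon (2009). Candidate-specific temperatures appear in Bubeck, Devanur, Huang, and Niazadeh (2019). Choosing the forecast as a fixed point is familiar from defensive forecasting (Chernov, Kalnishkan, Zhdanov, and Vovk, 2010). Second-order corrections to exponential weights are used by Audibert (2009) and Wintenberger (2017).

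### 2.2. Combining when a Scale Is Given

Let $\delta^{(c)}$ be the scheme with $c_{j,i}=c$ and $G_{j,i}=0$.

**THEOREM 1.** *For every $c>0$, $j$, and $n$,*

$$\mathrm{Reg}_n(\delta^{(c)},j)\le2cL_j+9T_n(c).$$

Thus the bound $2B^2\log M$ for bounded observations remains true, with the same constant, when only $E_iY_i^2\le B^2$ is assumed and the candidates are arbitrary. In general the best $c$ depends on $n$ and on the unknown distributions of the $V_i$. The main task is to do without it.

### 2.3. Combining when the Scale Is Unknown

We first describe a rule with two parameters, $0<\eta\le1/2$ and $k\ge1$. Neither refers to the distribution of the data.

Given a predictable sequence $z=(z_i)$, define a nondecreasing predictable sequence $\kappa_i[z]$ as follows. Starting from $B_0=0$, let

$$\kappa_i'=\frac1k\max_{0\le l<i}B_l,\qquad B_i=B_{i-1}+H_{\kappa_i'}(z_iy_i)-(1-\eta)z_i^2 .\tag{6}$$

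With $\sup\emptyset=0$, let

$$N_i(u)=\sum_{l\le i}\min\Big\{\frac{z_l^2y_l^2}{9u^2},1\Big\},\qquad\kappa_i''=\sup\{u>0:N_{i-1}(u)\ge3\},\tag{7}$$

and put $\kappa_i[z]=\min(\kappa_i',\kappa_i'')$.

Let $i_0$ be the first time at which $y_i\ne0$. For $i\le i_0$, issue the benchmark forecast and set $d_{j,i}=\sigma_i=c_{j,i}=0$. From time $i_0+1$ on, run (3)–(5) with

$$c_{j,i}=\max\{c_0,\kappa_i[d_j],\kappa_i[\sigma]\},\qquad c_0=\frac{y_{i_0}^2}{k\,i_0^2}.$$

The handicap is

$$G_{j,i}=\int_0^{c_{j,i}}\log\frac1{\omega_j(u)}\,du,\tag{8}$$

where, for $c_{j,i-1}<u\le c_{j,i}$,

$$\omega_j(u)=\Big\{1+\frac1u\sum_{l<i}(d_{j,l}^2+\sigma_l^2)\Big\}^{-4}.\tag{9}$$

Call this procedure $\delta^{\eta,k}$.

Tying the temperature to accumulated error, as in (6), follows de Rooij, van Erven, Grünwald, and Koolen (2014). The maximum of an individual and a common scale is used by Moulin et al. (2025), and with Huber-type increments by Shibukawa and Ito (2026).

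The additional devices here are the cap (7) and the handicap (8). Raising the temperature of a poor candidate restores some of its weight, and this harms the combined forecast. The cap prevents one or two outliers from causing a rise, and the handicap makes late rises cheap. Together they keep the total harm from accumulating over time.

**PROPOSITION 1.** *For every $c>0$, $j$, and $n$,*

$$\mathrm{Reg}_n(\delta^{\eta,k},j)\le\frac{(2L_j+k)c}{1-\eta}+\frac C\eta\Big(\frac1\eta+\frac{L_j}k\Big)^2\{c+T_n(c)\}.$$

One more round of combining removes $\eta$ and $k$. List the distinct values of $\lceil\log_2(L_j+1)\rceil$ as $q(1)<q(2)<\cdots$, and let $r_j$ be the position in this list of the value for $\delta_j$. For each position $r$ and each integer $s\ge1$, run $\delta^{\eta,k}$ with

$$\eta=2^{-s},\qquad k=\max\{1,2^{q(r)-s}\}.$$

Combine these procedures by $\delta^{1/2,1}$, with the same benchmark and with prior weights proportional to $1/\{r(r+1)s(s+1)\}$. The result, $\delta^*$, requires only the prior and the benchmark to be chosen.

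**THEOREM 2.** *Simultaneously for all $j$, $n$, $c>0$, and $0<\epsilon\le1$,*

$$R(\delta^*;n)\le R(\delta_j;n)+\frac{(2+\epsilon)c\log(1/\pi_j)}n+\frac{C(\epsilon^{-3}+\log^2r_j)\{c+T_n(c)\}}n .$$

*For a uniform prior, $\log r_j=0$. In general, $r_j\le2+\log_2(L_j+1)$.*

If the variances are positive and known, we may apply the methods to $y_i/\sqrt{v_i}$ and $f_{j,i}/\sqrt{v_i}$ and then undo the standardization. Taking $c=1+\tau$ and $\epsilon=(L_j+1)^{-1/4}$ gives the direct counterpart of (1).

**COROLLARY 1.** *Suppose that the $v_i$ are positive and known and that $(m_i-b_i)^2\le\tau v_i$ almost surely for all $i$. Whatever the error distributions, and without knowledge of $\tau$, the standardized version of $\delta^*$ satisfies*

$$\sum_{i=1}^nE\frac{(m_i-\hat y_i^*)^2}{v_i}\le\inf_j\left[\sum_{i=1}^nE\frac{(m_i-\hat y_{j,i})^2}{v_i}+(1+\tau)\{2L_j+C(L_j+1)^{3/4}\}\right].$$

*If $\tau$ is known, the standardized version of $\delta^{(1+\tau)}$ satisfies this with $C=0$.*

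**Remarks.**

1. Under Condition 0, any candidate can serve as the benchmark. With a prior-weighted median as benchmark, it suffices that Condition 0 hold for candidates carrying more than half of the prior mass. This supports Yang's view that bad procedures need not be restricted.

2. Restricting only the unknown best candidate is not enough. Let $n=1$ and $v_1=1$, let the two forecasts be $\pm h$, and let $m_1$ equal one of them. One candidate has zero risk, yet any combined forecast has risk at least $h^2$ in one of the two cases.

### 2.4. Applications to Time Series

Consider $M\ge2$ arbitrary candidates with the uniform prior. Suppose that $E|Y_i-b_i|^{2q}\le\gamma^q$ for some $q>1$ and all $i$. Jensen's inequality gives $EV_i^q\le\gamma^q$, so $T_n(c)\le n\gamma^qc^{1-q}$. Taking $c=\gamma(n/\log M)^{1/q}$ and $\epsilon=1$ in Theorem 2 yields

$$R(\delta^*;n)\le\min_jR(\delta_j;n)+C\gamma\Big(\frac{\log M}n\Big)^{1-1/q}.$$

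Neither $q$ nor $\gamma$ need be known. With $b_i=0$, this covers stationary ARMA–GARCH processes having $2q$ moments. With $b_i=Y_{i-1}$, it covers their once-integrated versions. No mixing condition is involved, and the fitted models that produce the candidates need not be stable or truncated.

If the $V_i$ are merely uniformly integrable, let $n\to\infty$ and then $c\to\infty$ in Theorem 2. The penalty still tends to zero whenever $\log M=o(n)$.

## 3. THE PRICE OF COMBINING FOR ADAPTATION

### 3.1. What Is the Price under Condition 0?

In Yang's model the attainable penalties can be described completely.

**THEOREM 3.** *Fix $\tau>0$ and real numbers $P_j$, one for each candidate. Consider all processes with normal errors and $v_i=1$, and all candidates satisfying Condition 0. A combined procedure with $\mathrm{Reg}_n(\delta,j)\le P_j$ for all $j$ and $n$ throughout this class exists if and only if*

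$$\sum_j\exp\Big\{-\frac{P_j}{2(1+\tau)}\Big\}\le1 .$$

In particular, for every $M$ the smallest common penalty valid for all $n$ is exactly $2(1+\tau)\log M$. Corollary 1 attains it without normality, and attains it to first order as $M\to\infty$ without knowledge of $\tau$. A counterpart for bounded individual sequences is Watkins's theorem (Vovk, 1999, Theorem 8).

### 3.2. What Is the Price without Boundedness?

Let $\nu_1,\dots,\nu_n$ be distributions on $[0,\infty)$ with finite means. Consider all processes, benchmarks, and lists of $M$ candidates for which each $V_i$ is stochastically no larger than $\nu_i$. Over this class, define the minimax price

$$\Pi_n(M)=\inf_\delta\sup\max_{j\le M}\mathrm{Reg}_n(\delta,j).$$

The procedures in the infimum may use $n$ and the $\nu_i$. Put

$$\Gamma_n(k)=\inf_{c>0}\Big\{ck+\sum_{i=1}^n\int(x-c)_+\,\nu_i(dx)\Big\}.$$

If the $\nu_i$ are point masses and $k\le n$ is an integer, $\Gamma_n(k)$ is the sum of the $k$ largest values.

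**THEOREM 4.**

1. *For all $n$, $M\ge2$, and $\nu_1,\dots,\nu_n$,*

$$\tfrac18\Gamma_n(\log M)\le\Pi_n(M)\le C\,\Gamma_n(\log M).$$

2. *Let all $\nu_i$ equal a fixed $\nu$, with upper quantile function $Q(\alpha)=\sup\{x:\nu[x,\infty)\ge\alpha\}$. Suppose that $Q$ is slowly varying at zero, that is, $Q$ is positive near zero and $Q(t\alpha)/Q(\alpha)\to1$ as $\alpha\to0$ for each $t>0$. If $M\to\infty$ and $(\log M)/n\to0$, then*

$$\Pi_n(M)=\{2+o(1)\}\,Q\Big(\frac{\log M}n\Big)\log M .$$

*Both upper bounds are attained by $\delta^*$ with the uniform prior, which uses neither $n$ nor the $\nu_i$.*

Part 1 says that the price is governed by the roughly $\log M$ periods in which the benchmark is least reliable.

Part 2 includes bounded, chi-square, and lognormal distributions. For example, let $\nu$ be the law of $v+s^2Z^2$, with $Z$ standard normal and $s>0$. Classes of this form contain the centered stationary Gaussian ARMA processes with $b_i=0$. The minimax price over the class is

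$$\{4+o(1)\}\,s^2\log M\,\log(n/\log M).$$

## 4. CONCLUDING REMARKS

Combining for adaptation does not require normality, variance estimates, or bounded forecast errors, and it need not inflate the best risk by a constant factor. A single procedure pays the minimax price in order for every list of volatility distributions. For light tails it also attains the exact asymptotic constant.

Some questions remain. We have not optimized $C$, so for a short list and unknown $\tau$ the additive term in Corollary 1 can exceed the one in (1). We do not know whether the factor $\log^2r_j$ for nonuniform priors is necessary, and we have not found the exact constant for power tails.

Finally, $\delta^*$ runs countably many copies of the basic rule. For a finite list, a uniform prior, and a fixed $\epsilon$, one copy suffices, and each step then amounts to solving the two equations (4). Its empirical performance has not been studied.

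## APPENDIX: PROOFS OF THE RESULTS

The proofs rely on Lemmas 1–3, which are stated and proved at the end.

For the upper bounds we may assume that $V_i$ and $\sup_j|f_{j,i}|$ are bounded by a constant. To see this, replace $y_i$ and all $f_{j,i}$ by zero from the first time at which $V_i+\sup_j|f_{j,i}|>K$. This change is predictable. It leaves earlier combined forecasts unchanged, and it increases neither $V_i$ nor the loss of any candidate. As $K\to\infty$, Condition A and monotone convergence give the general case.

After this reduction all expectations below are finite, and

$$\mathrm{Reg}_n(\delta,j)=E\sum_{i=1}^n\ell_{j,i},\qquad\ell_{j,i}=(y_i-p_i)^2-(y_i-f_{j,i})^2 .$$

**Proof of Theorem 1.** Apply Lemma 1 with $i_0=0$ and $\omega_j\equiv1$. The first term on the right of (A.3) equals $2cL_j$. For predictable $z_i$, the choice $u=\max(c,V_i)$ in (2) gives

$$E_iH_c(z_iy_i)-z_i^2\le9(V_i-c)_+ .$$

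Use this with $z_i=d_{j,i}$ and with $z_i=\sigma_i$, and take expectations. ∎

**Proof of Proposition 1.** Put

$$A=c+T_n(c),\qquad\bar c=\frac c{1-\eta},\qquad\Lambda=\frac1\eta+\frac{L_j}k .$$

Note that $E\max_{i\le n}V_i\le A$.

Consider first the times $i\le i_0$. This event is predictable, and on it $p_i=0$. By the Cauchy–Schwarz inequality,

$$E_i\ell_{j,i}\le(E_iy_i)^2\le V_i\,E_i1\{y_i\ne0\}.$$

These times therefore contribute at most $E[V_{i_0}1\{i_0\le n\}]\le A$ to the regret. Setting $c_0=0$ when $i_0\ge n$, we also have

$$E(kc_0)\le\sum_{i\le n}i^{-2}EV_i\le2A.$$

For the remaining times, apply Lemma 2 to the sequences $d_j$ and $\sigma$. Write

$$\rho=\rho[d_j]+\rho[\sigma],\qquad D=\sum_{i\le n}(d_{j,i}^2+\sigma_i^2).$$

Part (a) of the lemma gives

$$c_{j,n}\le\bar c+c_0+\rho/k,\qquad c_{j,n}\le c_0+\rho .$$

Because $\log(1+x)\le\sqrt x$, formulas (8) and (9) give

$$2G_{j,n}\le16\sqrt{c_{j,n}D}\le\frac{\eta D}6+\frac{384(c_0+\rho)}\eta .$$

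The hypotheses of Lemma 1 hold by induction on $i$, since each $d_{j,l}$ is bounded in $j$. We have $c_{j,i}\ge\kappa_i[d_j]$ and $\inf_{j'}c_{j',i}\ge\kappa_i[\sigma]$. By part (b) of Lemma 2, the last two terms of (A.3) therefore total at most $k\bar c+\rho-\eta D/3$. Hence

$$\sum_{i_0<i\le n}\ell_{j,i}\le(2L_j+k)\bar c+C\Lambda(kc_0+\rho)+2\sum_{j'}\pi_{j'}I_{j',n}-\frac{\eta D}6 .\tag{A.1}$$

This is also true when $i_0\ge n$, because then $D=0$ and the left side is zero.

It remains to bound $I_{j',n}=\int_0^{c_{j',n}}\omega_{j'}(u)\,du$. Suppose that $u>c_0$ and $c_{j',i-1}<u<c_{j',i}$. Then $u<\kappa_i''$ for $z=d_{j'}$ or for $z=\sigma$. For that sequence, in the notation of Lemma 2, we have $t(u)\le i-1$, and so $\omega_{j'}(u)\le(1+D_{t(u)}/u)^{-4}$. Consequently

$$I_{j',n}\le c_0+J[d_{j'}]+J[\sigma],$$

and part (d) gives $EI_{j',n}\le10A$ for every $j'$.

Take expectations in (A.1) and use part (c). This gives

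$$\mathrm{Reg}_n(\delta^{\eta,k},j)\le(2L_j+k)\bar c+C\Lambda A+C\Lambda\sqrt{A\,ED}-\frac{\eta\,ED}6 .$$

The last two terms total at most $C\Lambda^2A/\eta$, and the result follows. ∎

**Proof of Theorem 2.** Choose $s$ so that $\eta=2^{-s}$ lies in $(\epsilon/16,\epsilon/8]$, and consider the procedure with index $(r_j,s)$. Since $L_j+1\le2^{q(r_j)}<2(L_j+1)$, its parameter $k$ satisfies

$$L_j/k\le1/\eta,\qquad k\le1+2\eta(L_j+1).$$

It follows that

$$\frac{2L_j+k}{1-\eta}\le(2+8\eta)L_j+4\le(2+\epsilon)L_j+4 .$$

By Proposition 1, the regret of this procedure to $\delta_j$ is at most

$$(2+\epsilon)cL_j+C\epsilon^{-3}\{c+T_n(c)\}.\tag{A.2}$$

All the intermediate procedures have $|p_i|\le\sup_j|f_{j,i}|$, so as a list of candidates they satisfy Condition A. The one just chosen has prior weight at least $(r_j+1)^{-2}(s+1)^{-2}$. A second application of Proposition 1 bounds the regret of $\delta^*$ to it by

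$$C\{1+\log^2r_j+\log^2s\}\{c+T_n(c)\}.$$

Add this to (A.2) and note that $1+\log^2s\le C\epsilon^{-3}$. The bound on $r_j$ follows from $r_j\le q(r_j)+1$. ∎

**Proof of Theorem 3.** If the sum is at most one, take $\pi_j$ proportional to its $j$th term. Then $2(1+\tau)L_j\le P_j$. With $b_i=\hat y_{1,i}$ we have $V_i\le1+\tau$, so Theorem 1 with $c=1+\tau$ gives the required bounds.

Conversely, suppose that the bounds are attained. Fix finitely many candidates $1,\dots,M$, and let any others copy the first. Use the models of Lemma 3 with $h<\sqrt\tau$. Every forecast is within $h+\chi'(\theta)$ of $m_i$, so Condition 0 holds for small $\theta$.

Let $n\to\infty$, then $\theta\to0$, and then $h\to\sqrt\tau$. Since $\chi'(\theta)/\theta\to1+h^2$, Lemma 3 gives

$$\sum_{j\le M}\pi_jP_j\ge2(1+\tau)\sum_{j\le M}\pi_j\log(1/\pi_j)$$

for every positive prior on these candidates. For $\pi_j$ proportional to $e^{-P_j/(2(1+\tau))}$, this reads $\sum_{j\le M}e^{-P_j/(2(1+\tau))}\le1$. As $M$ was arbitrary, the result follows. ∎

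**Proof of Theorem 4.** *Upper bounds.* Stochastic ordering gives $T_n(c)\le\sum_i\int(x-c)_+\nu_i(dx)$. The upper bound in part 1 follows from Theorem 2 with $\epsilon=1$.

For part 2, put $\alpha=(\log M)/n$ and $c=Q(\alpha)$. Karamata's theorem (Bingham, Goldie, and Teugels, 1987, Section 1.5) states that $\int_0^\alpha Q(t)dt\sim\alpha Q(\alpha)$ when $Q$ is slowly varying at zero. Therefore

$$T_n(c)\le n\int_0^\alpha\{Q(t)-Q(\alpha)\}dt=o(c\log M).$$

Since $M\to\infty$, Theorem 2 bounds the regret by $\{2+\epsilon+o(1)\}c\log M$ for each fixed $\epsilon$.

*Lower bound in part 1.* We may assume that some $\nu_i$ has positive mean. Take $b_i=0$ and $K=\lfloor\log_2M\rfloor$. Let the $X_i$ be independent with laws $\nu_i$, and choose $c>0$ with

$$cK=\sum_iE(X_i-c)_+ .$$

Then $\Gamma_n(K)\le2cK$. Call a time active if it is among the first $K$ times at which $X_i>c$.

Index $2^K$ candidates by sign vectors $s\in\{-1,1\}^K$, and let any others be duplicates. At the $l$th active time $i$, candidate $s$ forecasts $s_l\sqrt{X_i/2}$. Under model $s$, the observation is conditionally normal with this mean and variance $X_i/2$. At other times all forecasts are zero and $Y_i$ is conditionally $N(0,X_i)$. Thus $V_i=X_i$, and candidate $s$ has zero risk under model $s$.

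Draw $s$ uniformly. At each active time the current sign is independent of all that the combiner has seen. The average regret is therefore at least $\frac12E\sum_{i\text{ active}}X_i$.

We bound this by the threshold argument of Samuel-Cahn (1984). Let $\gamma$ be the probability that $K$ active times occur by time $n$. The event that fewer than $K$ occur before time $i$ is independent of $X_i$ and has probability at least $1-\gamma$. Hence

$$E\sum_{i\text{ active}}X_i\ge\gamma cK+(1-\gamma)\sum_iE(X_i-c)_+=cK .$$

So $\Pi_n(M)\ge\Gamma_n(K)/4$. Finally, $\log M\le2K$ implies $\Gamma_n(\log M)\le2\Gamma_n(K)$.

*Lower bound in part 2.* Fix $\gamma>0$. Use Lemma 3 with $h=0$, two equally likely candidates, and $b_i=0$, so that $\chi'(\theta)=\theta$ and $V_i\le1+\theta^2$. Multiply observations and forecasts by $\{c/(1+\theta^2)\}^{1/2}$. Choose $\theta$ small and then $N$ large, both depending only on $\gamma$. This gives an $N$-period problem with $V_i\le c$ in which every combined procedure has average regret at least $(2-\gamma)c\log2$.

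Run $K=\lfloor\log_2M\rfloor$ independent copies in succession, with one candidate for each of the $2^K$ choices of models. For large $n$ we have $NK<n$. Place the $NK$ periods, in order, on a uniformly random subset of $\{1,\dots,n\}$ that is drawn independently and announced at the start. At the other times set $Y_i$ and all forecasts to zero.

Take $c=Q(NK/n)$. Then $V_i\le c$ and $P(V_i>0)\le NK/n\le\nu[c,\infty)$, so $V_i$ is stochastically no larger than $\nu$. The subset and the earlier copies carry no information about the current copy. The average regrets therefore add, and

$$\Pi_n(M)\ge(2-\gamma)Q(NK/n)K\log2 .$$

By monotonicity and slow variation, $Q(NK/n)\sim Q(\alpha)$. Also $K\log2\sim\log M$. Letting $\gamma\to0$ completes the proof. ∎

The first lemma is a deterministic property of the weighting scheme.

**LEMMA 1.** *Run (3)–(5) from time $i_0+1$ with zero initial scores and nondecreasing temperatures. Let the handicaps have the form (8), where $0<\omega_j\le1$, and put $I_{j,i}=\int_0^{c_{j,i}}\omega_j(u)du$. Suppose that at each time $f_{j,i}$, $c_{j,i}$, and $G_{j,i}$ are bounded in $j$, and that $\underline c_i=\inf_jc_{j,i}>0$. Then (4) has a unique solution. Moreover, for $n>i_0$, with time sums over $i_0<i\le n$,*

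$$\begin{aligned}\sum_i\ell_{j,i}\le{}&2\Big\{c_{j,n}(L_j-1)+G_{j,n}+\sum_{j'}\pi_{j'}I_{j',n}\Big\}\\&+\frac13\sum_i\{H_{c_{j,i}}(d_{j,i}y_i)-d_{j,i}^2\}+\frac23\sum_i\{H_{\underline c_i}(\sigma_iy_i)-\sigma_i^2\}.\end{aligned}\tag{A.3}$$

**Proof.** We first show that

$$g-\psi_c(g)\le H_c(g)/6 .\tag{A.4}$$

By scaling, take $c=1$. For $|g|\le3$ this is Delyon's inequality. Indeed, $\log(1+g+g^2/3)-g+g^2/6$ vanishes at zero and has derivative $g^3/\{9(1+g+g^2/3)\}$. For $g>3$, we have $\psi_1(g)=\log(3g-2)>3/2$ and $H_1(g)/6=g-3/2$. For $g<-3$, we have $\psi_1(g)=\log(|g|-2)>0$, so the left side of (A.4) is negative.

Fix $i$ and omit it from the notation where possible. By induction the scores are bounded in $j$. For each $p$, exactly one $\lambda$ makes the weights (3) sum to one, and it depends smoothly on $p$. Since $a_j=(f_j^2+f_jp-2p^2)/3$, differentiation gives

$$\frac d{dp}\sum_jW_jf_j=-\frac13\sum_j\frac{W_j}{c_j}(f_j-\bar f)^2\le0,$$

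where $\bar f$ is the mean of the $f_j$ under weights proportional to $W_j/c_j$. A bounded, continuous, nonincreasing function has exactly one fixed point. This proves the claim about (4).

For $x\ge0$, define

$$\begin{aligned}F_{j,i}(x)&=\int_0^{c_{j,i}}\Big\{x\log\frac x{\pi_j\omega_j(u)}-x+\pi_j\omega_j(u)\Big\}du\\&=c_jx\log(x/\pi_j)-c_jx+G_jx+\pi_jI_j .\end{aligned}$$

For a bounded vector $S$, let

$$\Psi_i(S)=\sup_w\sum_j\{w_jS_j-F_{j,i}(w_j)\},$$

where $w$ ranges over probability vectors. The integrand defining $F_{j,i}$ is nonnegative. Hence $\Psi_{i+1}\le\Psi_i$ and $\Psi_i(0)\le0$. Maximizing each coordinate separately shows that, for any $\lambda$,

$$\Psi_i(S)\le\lambda+\sum_j\pi_j\{c_je^{(S_j-G_j-\lambda)/c_j}-I_j\}.\tag{A.5}$$

By (3) and (4), $\sum_jW_jd_j=0$ and $\sum_jW_ja_j=\sigma^2/3$. Also

$$\begin{aligned}\lambda_i+\sum_j(c_jW_j-\pi_jI_j)&=\sum_j\{W_j(S_{j,i-1}-a_j)-F_{j,i}(W_j)\}\\&\le\Psi_i(S_{\cdot,i-1})-\sigma^2/3 .\end{aligned}$$

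Apply (A.5) to the new scores with $\lambda=\lambda_i$, and use $ce^{\psi_c(g)/c}=c+g+H_c(g)/3$. The term linear in $y_i$ vanishes, leaving

$$\begin{aligned}\Psi_i(S_{\cdot,i})-\Psi_i(S_{\cdot,i-1})&\le\frac13\Big\{\sum_jW_jH_{c_j}(d_jy_i)-\sigma^2\Big\}\\&\le\frac13\{H_{\underline c_i}(\sigma_iy_i)-\sigma_i^2\}.\end{aligned}\tag{A.6}$$

The last step uses the monotonicity of $H_c(g)$ in $c$ and its concavity in $g^2$.

Placing all mass on $j$ in the definition of $\Psi_n$ gives

$$S_{j,n}\le\Psi_n(S_{\cdot,n})+c_{j,n}(L_j-1)+G_{j,n}+\sum_{j'}\pi_{j'}I_{j',n}.\tag{A.7}$$

Finally, by (5) and (A.4),

$$\frac{\ell_{j,i}}2=d_jy_i-a_j-\frac{d_j^2}6\le S_{j,i}-S_{j,i-1}+\frac16\{H_{c_j}(d_jy_i)-d_j^2\}.$$

Sum this over $i$ and apply (A.7). Then bound $\Psi_n(S_{\cdot,n})$ by summing (A.6). This yields (A.3). ∎

The next lemma collects the properties of the temperature rule.

**LEMMA 2.** *Let $z$ be bounded and predictable, and let $c>0$. Put $A=c+T_n(c)$, $\bar c=c/(1-\eta)$, and $D_i=\sum_{l\le i}z_l^2$. Let $t(u)$ be the first $i$ with $N_i(u)\ge3$, and define*

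$$J[z]=\int_0^\infty(1+D_{t(u)}/u)^{-4}\,1\{t(u)\le n\}\,du .$$

*There is a random variable $\rho[z]\ge0$ such that*

(a) $\kappa_n[z]\le\bar c+\rho[z]/k$ *and* $\kappa_n[z]\le\rho[z]$;

(b) $\sum_{i\le n}\{H_{\kappa_i[z]}(z_iy_i)-z_i^2\}\le k\bar c+\rho[z]-\eta D_n$;

(c) $E\rho[z]\le66\sqrt{A\,ED_n}+18A$.

*In addition,*

(d) $EJ[z]\le4A$.

**Proof.** Put $g_i=z_iy_i$ and $\Sigma=(\sum_{i\le n}g_i^2)^{1/2}$. Define the martingale

$$U_i=\sum_{l\le i}\{H_{\bar c}(g_l)-E_lH_{\bar c}(g_l)\},$$

and set

$$\rho[z]=18\Sigma+2\max_{i\le n}|U_i|+18\sum_{i\le n}(V_i-c)_+ .$$

*Parts (a) and (b).* Taking $u=\max(c,V_i)/(1-\eta)$ in (2) gives

$$E_iH_{\bar c}(g_i)-(1-\eta)z_i^2\le18(V_i-c)_+ .\tag{A.8}$$

Let $i_1$ be the last $i\le n$ with $\kappa_i'\le\bar c$. It exists because $\kappa_1'=0$. For $i\le i_1$, (6) and $H_{\kappa_i'}(g_i)\le6|g_i|$ give $B_i\le k\bar c+6\Sigma$. After time $i_1$, each increment of $B$ is at most $H_{\bar c}(g_i)-(1-\eta)z_i^2$. By (A.8),

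$$\max_{0\le i\le n}B_i\le k\bar c+\rho[z]-12\Sigma .\tag{A.9}$$

This gives the first bound in (a). The second follows from $N_n(u)\le\Sigma^2/(9u^2)$, which implies $\kappa_n''\le\Sigma$.

If $u>\kappa_i''$, then $N_{i-1}(u)<3$ and so $N_i(u)<4$. The integral form of (2) therefore gives

$$\sum_{i\le n}H_{\kappa_i''}(g_i)\le9\int_0^\infty\min\Big\{4,\frac{\Sigma^2}{9u^2}\Big\}du=12\Sigma .$$

Since $H_{\kappa_i[z]}\le H_{\kappa_i'}+H_{\kappa_i''}$, the sum in (b) is at most $B_n-\eta D_n+12\Sigma$. Now (A.9) proves (b).

*Part (c).* The sequence $V_i^*=\max(c,V_1,\dots,V_i)$ is predictable and nondecreasing, and $EV_n^*\le A$. By the Cauchy–Schwarz inequality,

$$E\Sigma\le\Big(EV_n^*\cdot E\sum_{i\le n}\frac{g_i^2}{V_i^*}\Big)^{1/2}\le\sqrt{A\,ED_n}.$$

The martingale $U_i'=\sum_{l\le i}(U_l-U_{l-1})/\sqrt{V_l^*}$ satisfies $E(U_n')^2\le36ED_n$. Summation by parts gives

$$\max_{i\le n}|U_i|\le2\sqrt{V_n^*}\max_{i\le n}|U_i'|.$$

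The Cauchy–Schwarz inequality and Doob's $L^2$ inequality then yield $E\max_i|U_i|\le24\sqrt{A\,ED_n}$. This proves (c).

*Part (d).* Fix $u>0$ and put

$$\xi_i=\min\{g_i^2/(9u^2),1\},\qquad\beta_i=(1+D_i/u)^{-2}.$$

The $\beta_i$ are predictable and nonincreasing, and $E_i\xi_i\le z_i^2V_i/u^2$. Call a time $i\le n$ calm if $V_i\le2c$, and turbulent otherwise.

Suppose that $t(u)\le n$. Up to time $t(u)$, either the turbulent $\xi_i$ sum to at least one, or the calm $\xi_i$ sum to some $x\ge2$. In the second case the sum of $\xi_l\xi_i$ over calm pairs $l<i\le t(u)$ is at least $(x^2-x)/2\ge1$. In either case,

$$\beta_{t(u)}^2\,1\{t(u)\le n\}\le\min\Big\{1,\sum_{\substack{l<i\\\text{both calm}}}\beta_l\xi_l\,\beta_i\xi_i\Big\}+\sum_{i\text{ turbulent}}\beta_i\xi_i .\tag{A.10}$$

On every path,

$$\sum_{i\text{ calm}}\beta_iE_i\xi_i\le\frac{2c}u\sum_i\frac{z_i^2/u}{(1+D_i/u)^2}\le\frac{2c}u\int_0^\infty\frac{dx}{(1+x)^2}=\frac{2c}u .$$

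Apply this to the later index of the double sum in (A.10), and then to the earlier one. The double sum has expectation at most $(2c/u)^2$. The first term of (A.10) thus contributes at most

$$\int_0^\infty\min\{1,(2c/u)^2\}du=4c$$

to $EJ[z]$. For a turbulent time,

$$\int_0^\infty\beta_iE_i\xi_i\,du\le\int_0^\infty\frac{z_i^2V_i}{(u+z_i^2)^2}du\le V_i\le2(V_i-c)_+ .$$

Hence $EJ[z]\le4c+2T_n(c)\le4A$. ∎

The last lemma compares squared prediction error with mutual information, in the spirit of Duncan (1970).

**LEMMA 3.** *Fix $h\ge0$, $\theta>0$, and a positive prior $\pi$ on $\{1,\dots,M\}$. Put*

$$\chi(t)=t^2/2+\log\cosh(ht),\qquad\theta_{j,i}=\theta\,1\{i\equiv j\ (\mathrm{mod}\ M)\}.$$

*Under model $j$, let the pairs $(X_i,Y_i)$ be independent, with $P(X_i=x)$ proportional to $e^{\theta_{j,i}hx}$ for $x=\pm1$, and with $Y_i$ conditionally $N(\theta_{j,i}+hX_i,1)$. Let candidate $j$ forecast $\chi'(\theta_{j,i})$. Then, with the $j$th regret computed under model $j$,*

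$$\liminf_{n\to\infty}\ \inf_\delta\sum_j\pi_j\mathrm{Reg}_n(\delta,j)\ge\frac{2\chi'(\theta)^2}{(1+h^2)\theta^2}\sum_j\pi_j\log\frac1{\pi_j}.$$

**Proof.** Let $\phi_0$ be the density of the equal mixture of $N(h,1)$ and $N(-h,1)$, and put $\phi_t(y)=e^{ty-\chi(t)}\phi_0(y)$. Completing the square shows that $Y_i$ has density $\phi_{\theta_{j,i}}$ under model $j$. Its mean is therefore $\hat y_{j,i}$.

A combined forecast $\hat y_i$ is a function of $Y_1,\dots,Y_{i-1}$. Under model $j$, $m_i$ is independent of these variables and has mean $\hat y_{j,i}$. Thus

$$\mathrm{Reg}_n(\delta,j)=\sum_iE(\hat y_i-\hat y_{j,i})^2.$$

Draw the model index $\Theta$ from $\pi$, and let $w_i=P(\theta_{\Theta,i}=\theta\mid Y_1,\dots,Y_{i-1})$. The posterior mean minimizes squared error, so

$$\sum_j\pi_j\mathrm{Reg}_n(\delta,j)\ge\chi'(\theta)^2\sum_{i\le n}Ew_i(1-w_i).\tag{A.11}$$

Since $\chi''\le1+h^2$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(\phi_s\|\phi_t)\le(1+h^2)(s-t)^2/2$. The average divergence from the components of a mixture to a fixed density is smallest when that density is the mixture itself. The conditional mutual information therefore satisfies

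$$\begin{aligned}\mathcal I(\Theta;Y_i\mid Y_1,\dots,Y_{i-1})&\le E\{w_i\mathrm{KL}(\phi_\theta\|\phi_{w_i\theta})+(1-w_i)\mathrm{KL}(\phi_0\|\phi_{w_i\theta})\}\\&\le\tfrac12(1+h^2)\theta^2\,Ew_i(1-w_i).\end{aligned}$$

By the chain rule, the right side of (A.11) is at least

$$\frac{2\chi'(\theta)^2}{(1+h^2)\theta^2}\,\mathcal I(\Theta;Y_1,\dots,Y_n).$$

The sample means over the $M$ residue classes identify $\Theta$ with error probability tending to zero. By Fano's inequality, the mutual information tends to $\sum_j\pi_j\log(1/\pi_j)$. ∎
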